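# Perceptron Ranking in the Long Run: Interval Labels Can Beat Exact Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

PRIL is the Perceptron algorithm for ranking with interval labels. It reduces to PRank when the labels are exact. On noisy data, both keep updating forever. In this paper, we ask at what level their error on the exact labels settles, and which kind of label gives the lower level. We show that PRank copies the error of its annotator. With a universal kernel, its average squared error converges, for every distribution, to exactly twice the mean conditional variance of the label. We then show that PRIL can do strictly better, even when its intervals are made by blurring the same exact labels. Given $n$ labels per example and a fixed number of ranks, kernel PRIL trained on their range has excess absolute error $O(1/n)$ for every distribution. This order is optimal, and every rule that merges the labels into one exact label leaves $\Omega(1/\sqrt n)$. In the ordered probit model, the two orders are $1/n^2$ and $1/n$. We also find the limiting law of the predictions in the presence of many weak irrelevant features.

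## 1. Introduction

In ranking, or ordinal classification, the classes are ordered. The usual model is a linear score together with ordered thresholds. Batch algorithms for this model are given by Shashua & Levin (2002) and Chu & Keerthi (2005). Crammer & Singer (2001) give the online algorithm PRank. When only an interval containing the label is known, one can use the interval insensitive loss of Antoniuk et al. (2016). Manwani (2018) extends PRank to this loss and calls the algorithm PRIL. Manwani & Chandra (2018) give passive-aggressive variants.

The guarantees for these online algorithms are upper bounds on the loss against the labels used for training. Such bounds cannot show that one kind of label is better than another. Intervals are treated as a weaker substitute for exact labels. However, Manwani (2018) reports an experiment in which labels are blurred into intervals, PRIL is trained on the intervals, and its predictions are scored on the exact labels. On two of three datasets it does about as well as PRank. This raises a question. *Does blurring cost the Perceptron anything in the long run, or can it help?*

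In this paper, we show that it can help. A constant step size only rescales the parameters of PRIL, so it has no effect on the level at which the error settles. The width of the labels does affect this level. We determine the level for PRank exactly (Theorem 1), and for kernel PRIL with two ranks (Theorem 2). We show that blurring never raises a natural measure of the error in threshold models with symmetric log-concave noise, provided there is room at the ends of the scale. For Gaussian noise it strictly lowers it (Theorem 3). We show that the range of $n$ labels is as useful to the algorithm as an exact label made from about $n^2$ labels (Theorems 4 and 5). Finally, we show that many weak irrelevant features make PRIL minimize a Gaussian smoothing of its loss (Theorem 6). To our knowledge, these are the first exact long-run error formulas for PRank and PRIL, and the first proof that interval labels can improve on exact ones for them.

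We start from a known principle, that the Perceptron updates average to zero. It goes back to the boundedness theorem of Block & Levin (1970). It is the basis of herding (Welling, 2009; Gelfand et al., 2010; Chen & Welling, 2016) and of gradient equilibrium (Angelopoulos et al., 2025). We use it to compute risks. The idea that a learner should move only on extreme evidence appears in the finite memory tests of Hellman & Cover (1970). Discarding ambiguous examples is also used to improve nearest neighbor rules (Wilson, 1972).

The paper is organized as follows. Section 2 describes the setting and the algorithm. Section 3 analyzes the long-run error. Section 4 treats irrelevant features. Section 5 compares the results with earlier ones, and Section 6 concludes.

## 2. Ordinal Classification using Noisy Interval Labeled Data

Let the instances $x$ lie in a real separable Hilbert space, with $\|x\|\le R$. Let the ranks be $1,\dots,K$, where $K\ge2$. Sums over $i$ always run over the thresholds $1,\dots,K-1$.

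The examples $(x^t,y^t,y_l^t,y_r^t)$ are independent and identically distributed. The learner is given the interval $[y_l^t,y_r^t]$. The exact label $y^t$ is used to score it.

**Algorithm 1: PRIL (Manwani, 2018).** Start with $w^1=0$ and $\theta^1=0$. At trial $t$:

1. Predict $\hat y^t=1+\sum_i\mathbb I\{w^t\cdot x^t\ge\theta_i^t\}$.
2. Set $\tau_i^t=+1$ if $i<y_l^t$ and $w^t\cdot x^t<\theta_i^t$. Set $\tau_i^t=-1$ if $i\ge y_r^t$ and $w^t\cdot x^t\ge\theta_i^t$. Set $\tau_i^t=0$ otherwise.
3. Update $w^{t+1}=w^t+\sum_i\tau_i^tx^t$ and $\theta_i^{t+1}=\theta_i^t-\tau_i^t$.

We break ties as in the loss $L_I^{MAE}$ of Manwani (2018), so a threshold moves exactly when it is counted in that loss. The pseudocode there also updates when $i<y_l^t$ and $w^t\cdot x^t=\theta_i^t$. If every hyperplane has probability zero, ties occur only while $w^t=0$. When $y_l=y_r$ always, we call the algorithm PRank.

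For a quantity $Z^t$ observed at trial $t$, we write
$$\langle Z\rangle_T=\frac1T\sum_{t=1}^T\mathbb E Z^t,\qquad \langle Z\rangle=\limsup_{T\to\infty}\langle Z\rangle_T .$$
The *past* at trial $t$ means the examples of the earlier trials. We drop the index $t$ and the argument $x$ when they are clear.

We measure errors relative to a *reference classifier*, given by a score $f$ and ordered thresholds $\theta^*$. Let
$$h^*(s)=1+\sum_i\mathbb I\{s\ge\theta_i^*\},\qquad y^*=h^*(f(x)),\qquad d_i=|f(x)-\theta_i^*|.$$
For a rank $k$, let $W_i(k)=1$ if exactly one of $k$ and $y^*$ exceeds $i$, and let $W_i(k)=0$ otherwise. Define
$$D(k)=\sum_i d_iW_i(k).$$
Thus $D$ charges each misjudged threshold by its distance from the reference score. It is the surrogate loss $L_I^{IMC}$ of the reference classifier on the label $k$. If $\theta_i^*=i+\frac12$, then summing $(i+1-f)^2-(i-f)^2=2(\theta_i^*-f)$ gives
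$$2D(k)=(k-f)^2-(y^*-f)^2. \tag{1}$$

Let $\delta_i=|2P(y>i\mid x)-1|$. If $y^*$ is a median of $y$ given $x$, then it minimizes the mean absolute error (MAE). The excess MAE of the algorithm is then
$$\mathcal E_T=\langle|\hat y-y|\rangle_T-\mathbb E|y^*-y|=\Big\langle\sum_i\delta_iW_i(\hat y)\Big\rangle_T. \tag{2}$$
This follows from $|k-y|=\sum_i|\mathbb I\{k>i\}-\mathbb I\{y>i\}|$, since $\hat y$ and $y$ are independent given $x$.

Finally, let
$$a_i=P(y_l>i\mid x),\qquad b_i=P(y_r\le i\mid x).$$
Put $(\alpha_i,\beta_i)=(a_i,b_i)$ if $i<y^*$, and $(\alpha_i,\beta_i)=(b_i,a_i)$ otherwise. So $\alpha_i$ is the probability that the whole interval lies on the correct side of threshold $i$. Similarly, $\beta_i$ is the probability that it lies wholly on the wrong side.

## 3. Long-Run Error of PRIL

### 3.1 Kernel PRIL

We treat linear and kernel PRIL together, by identifying $x$ with its feature vector. We call $f$ *admissible* if it is an $L^1$ limit of affine functions $w\cdot x+w_0$. We call the features *rich* if every bounded measurable function is admissible.

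A continuous kernel on a compact metric space is universal if its function space is dense in the continuous functions (Steinwart, 2001). The Gaussian kernel is an example. Universal kernels give rich features, because continuous functions are dense in $L^1$.

Let $G^2=(K-1)^2R^2+K-1$, and define
$$\varepsilon_T=\inf_{w,w_0}\left\{\frac{G\,\|(w,\theta^*-w_0\mathbf 1)\|}{\sqrt T}+(K-1)\,\mathbb E|f(x)-w\cdot x-w_0|\right\}.$$
For admissible $f$ we have $\varepsilon_T\to0$. For affine $f$ we have $\varepsilon_T=O(1/\sqrt T)$.

### 3.2 Analysis

The first lemma is due to Crammer & Singer (2001) and Manwani (2018). We include a proof for our tie rule.

**Lemma 1 (Order Preservation).** *The thresholds are always ordered integers. The vector $v^t=(w^t,\theta^t)$ satisfies $v^t\cdot(v^{t+1}-v^t)\le0$ and $\|v^{T+1}\|\le G\sqrt T$.*

**Proof:** Suppose the thresholds are ordered integers at trial $t$. Then $w\cdot x\ge\theta_i$ if and only if $\hat y>i$. Let $p$ be the point of $[y_l,y_r]$ nearest to $\hat y$. Then $\tau_i=\mathbb I\{p>i\}-\mathbb I\{\hat y>i\}$.

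Thus the gap $\theta_k-\theta_{k-1}$ changes by $\mathbb I\{p=k\}-\mathbb I\{\hat y=k\}$. If $\hat y=k$, then $\theta_{k-1}\le w\cdot x<\theta_k$, so the gap is at least $1$. Hence the order is preserved.

Also, $v^t\cdot(v^{t+1}-v^t)=\sum_i\tau_i(w\cdot x-\theta_i)\le0$ and $\|v^{t+1}-v^t\|\le G$. So $\|v^t\|^2$ grows by at most $G^2$ in each trial. ∎

**Lemma 2 (Balance).** *For every reference classifier with integrable score,*
$$\Big|\Big\langle\sum_i\tau_i\,(f-\theta_i^*)\Big\rangle_T\Big|\le\varepsilon_T . \tag{3}$$
*Equivalently,*
$$\Big|\Big\langle\sum_i d_i(\alpha_i+\beta_i)W_i(\hat y)\Big\rangle_T-\mathbb E\sum_i d_i\beta_i\Big|\le\varepsilon_T . \tag{4}$$

**Proof:** For any $w$ and $w_0$, the update rule gives
$$\sum_{t=1}^T\sum_i\tau_i^t(w\cdot x^t+w_0-\theta_i^*)=v^{T+1}\cdot(w,\theta^*-w_0\mathbf 1).$$
Lemma 1 and $|\sum_i\tau_i|\le K-1$ now give (3). Next, the prediction is determined by $x$ and the past. Thus
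$$\mathbb E[\tau_i\mid x,\text{past}]=a_i\,\mathbb I\{\hat y\le i\}-b_i\,\mathbb I\{\hat y>i\}. \tag{5}$$
Multiply this by $f-\theta_i^*$, which equals $d_i$ for $i<y^*$ and $-d_i$ otherwise. In both cases the product is
$$d_i\big[\alpha_iW_i(\hat y)-\beta_i(1-W_i(\hat y))\big]. \tag{6}$$
Substituting in (3) gives (4). ∎

The bound (4) is two-sided. We first use it to show that PRank is neither better nor worse than its training labels.

**Theorem 1.** *Let PRank be trained on labels $\tilde y=y_l=y_r$. Then*
$$\big|\langle D(\hat y)\rangle_T-\mathbb E D(\tilde y)\big|\le\varepsilon_T .$$
*If $\tilde y=y$ and $\mu(x)=\mathbb E[y\mid x]$ is admissible, then*
$$\lim_{T\to\infty}\langle(\hat y-y)^2\rangle_T=2\,\mathbb E\operatorname{Var}(y\mid x).$$
*With rich features, this holds for every distribution.*

**Proof:** Here $\alpha_i+\beta_i=1$ and $\beta_i=\mathbb E[W_i(\tilde y)\mid x]$. So the first claim is (4).

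For the second, take $f=\mu$ and $\theta_i^*=i+\frac12$. By (1), $\langle(\hat y-\mu)^2\rangle_T\to\mathbb E(y-\mu)^2$. Since $\hat y$ and $y$ are independent given $x$,
$$\langle(\hat y-y)^2\rangle_T=\langle(\hat y-\mu)^2\rangle_T+\mathbb E(y-\mu)^2 .$$
This proves the claim. ∎

The limit is the asymptotic risk of the nearest neighbor rule (Cover & Hart, 1967; Cover, 1968). It does not depend on the choice of universal kernel. For two ranks, we can also find the limit for interval labels.

**Theorem 2.** *Let $K=2$, let the features be rich, and let $a_1+b_1>0$ almost surely. Then for every bounded measurable $\varphi$,*
$$\lim_{T\to\infty}\big\langle\varphi(x)\,\mathbb I\{\hat y=2\}\big\rangle_T=\mathbb E\Big[\varphi(x)\frac{a_1}{a_1+b_1}\Big].$$

**Proof:** Apply (3) and (5) with $\theta_1^*=0$ and $f=\varphi\,\mathbb I\{a_1+b_1\ge\epsilon\}/(a_1+b_1)$. This proves the claim for $\varphi\,\mathbb I\{a_1+b_1\ge\epsilon\}$. The omitted part of each side is at most $\|\varphi\|_\infty P(a_1+b_1<\epsilon)$. Now let $\epsilon\to0$. ∎

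### 3.3 Widening the Labels

We now assume a *threshold model*: $y=h^*(z)$, where $z=f(x)+\xi$ and $f$ is admissible. The noise $\xi$ is independent of $x$ and has a symmetric log-concave density. Let $\bar F(s)=P(\xi>s)$. The tail of a log-concave density is log-concave (see Bagnoli & Bergstrom, 2005).

In this model $y^*$ is a median of $y$, and $D$ is related to the usual errors as follows.

- We have $\delta_i=1-2\bar F(d_i)$. This is a concave function of $d_i$, with finite positive slope at zero. So if $f$ is bounded, $\mathcal E_T$ and $\langle D(\hat y)\rangle_T$ are within constant factors that depend only on the model.
- If $\theta_i^*=i+\frac12$, then (1) gives $2\langle D(\hat y)\rangle_T=\langle(\hat y-z)^2\rangle_T-\mathbb E(y^*-z)^2$. The same holds with the exact label $y$ in place of $z$ whenever $\mathbb E[y\mid x]=f(x)$.

Let $c_l,c_r\ge0$ each have the law of a random variable $c$, and let $(c_l,c_r)$ be independent of $(x,\xi)$. We consider two ways of generating intervals.

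1. **Tolerance.** The annotator reports $[h^*(z-c_l),\,h^*(z+c_r)]$.
2. **Widening.** The learner replaces the exact label by $[\max(y-c_l,1),\,\min(y+c_r,K)]$. Here we assume that $\theta_i^*=i+\frac12$, that $c$ is an integer at most $c_{\max}$, and that $c_{\max}<y^*\le K-c_{\max}$ almost surely.

The two kinds of labels in the experiments of Manwani (2018) are cases of widening. One has $c_l=c_r=1$. The other has $c_l=1-c_r$ uniform on $\{0,1\}$. The fixed intervals used there for the labels $1$ and $K$ only decrease $\beta_i$, which the proof below allows. Some room at the ends is needed, since with $c=1$ the threshold $\theta_1$ can never increase.

**Theorem 3.** *Let the intervals be generated in either way, and let $\rho=2\,\mathbb E\bar F(c)>0$. Then PRIL satisfies*
$$\langle D(\hat y)\rangle_T\le\frac1\rho\,\mathbb E\sum_i d_i\bar F(c+d_i)+\frac{\varepsilon_T}{\rho}.$$
*The first term on the right is at most $\mathbb E D(y)$, which is the limit attained by PRank on the exact labels. It is strictly smaller if $\log\bar F$ is strictly concave, $P(c>0)>0$ and $\mathbb E D(y)>0$.*

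**Proof:** We first show that
$$\alpha_i=\mathbb E_c\bar F(c-d_i),\qquad \beta_i\le\beta_i^0:=\mathbb E_c\bar F(c+d_i).$$
Let $i\ge y^*$, so that $\theta_i^*=f+d_i$. In both schemes, $y_r\le i$ if and only if $z+c_r<\theta_i^*$. For widening this uses $1\le i-c_r\le K-1$. Also, $y_l>i$ implies $z-c_l\ge\theta_i^*$. The two relations follow from the symmetry of $\xi$. The case $i<y^*$ is the same, using $1\le i+c_l\le K-1$.

The density is symmetric and unimodal. So among intervals of length $2c$, the centered one has the largest probability. Thus
$$\bar F(c-d)+\bar F(c+d)=P(|\xi-d|>c)\ge2\bar F(c),$$
which gives $\alpha_i+\beta_i^0\ge\rho$. Hence
$$\alpha_iW_i-\beta_i(1-W_i)\ge(\alpha_i+\beta_i^0)W_i-\beta_i^0\ge\rho W_i-\beta_i^0 .$$
The bound now follows from (3) and (6).

For the comparison, $\mathbb E D(y)=\mathbb E\sum_i d_i\bar F(d_i)$. Log-concavity and $\bar F(0)=\frac12$ give
$$\bar F(c+d)\le2\bar F(c)\bar F(d).$$
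This is strict for $c,d>0$ under strict log-concavity. We multiply by $d=d_i$, sum over $i$, and take expectations. ∎

For $\xi\sim N(0,\sigma^2)$ and a fixed $c>0$, comparing densities gives $\bar F(c+d)\le e^{-cd/\sigma^2}\bar F(c)$. Thus
$$\langle D(\hat y)\rangle\le\frac{(K-1)\sigma^2}{2ec}.$$
So a growing tolerance takes the long-run error of PRIL down to the Bayes error. The next bound does not depend on $K$.

**Corollary 1.** *In Theorem 3, let $c$ be fixed, let $\theta_i^*=i+\frac12$, and let $f(x)$ be uniform modulo $1$. Then*
$$2\langle D(\hat y)\rangle\le\mathbb E\big[(|\xi|-c)^2\ \big|\ |\xi|>c\big].$$

**Proof:** Extend the sum over $i$ to all integers. For any $\varphi\ge0$, this gives $\mathbb E\sum_i\varphi(d_i)\le2\int_0^\infty\varphi$. Thus
$$2\langle D(\hat y)\rangle\le\frac{2}{\bar F(c)}\int_0^\infty s\,\bar F(c+s)\,ds,$$
which is the stated conditional expectation. ∎

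By the same calculation, the value $2\,\mathbb E D(y)$ for PRank tends to $\mathbb E\xi^2$ as the ends of the scale move away from the range of $f$. For Gaussian noise this is $\sigma^2$. The bound for PRIL is below $0.48\,\sigma^2$ at $c=\sigma$, and at most $2\sigma^4/c^2$ in general.

Some condition on the tail is necessary. Take $K=2$, rich features, a fixed tolerance $c$, and Student noise. By Theorem 2, the long-run frequency of $\hat y\ne y^*$ is
$$\mathbb E\,\frac{\bar F(c+d_1)}{\bar F(c+d_1)+\bar F(c-d_1)}.$$
This tends to $\frac12$ as $c\to\infty$.

### 3.4 The Range of Several Labels

Suppose each example has $n$ labels $y_1,\dots,y_n$. Given $x$, they are independent and distributed as $y$. An *aggregation rule* maps them to an interval. It may be randomized, but it does not see $x$ or the past. We call it *exact* if it always returns a single rank, as the median or the rounded mean does. The *range* rule returns $[\min_j y_j,\max_j y_j]$.

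The next result needs no model for the noise.

**Theorem 4.** *Let the features be rich.*

*(a) For every distribution, PRIL with the range rule satisfies*
$$\limsup_T\mathcal E_T\le(K-1)(K^{1/n}-1).$$
*For $n\ge\ln K$, this is at most $2(K-1)\ln K/n$.*

*(b) There is a distribution on two instances for which every exact rule gives $\liminf_T\mathcal E_T\ge(K-1)/(8\sqrt n)$.*

*(c) There is a distribution on two instances for which every rule gives $\liminf_T\mathcal E_T\ge1/(9n)$.*

**Proof:** (a) Let $f(x)$ be the smallest median of $y$ given $x$, and let $\theta_i^*=i+\frac12$. Then $y^*=f$, $d_i\ge\frac12$ and $\sum_i d_i\le(K-1)^2/2$. For the range rule,
$$\alpha_i=2^{-n}(1+\delta_i)^n,\qquad \beta_i=2^{-n}(1-\delta_i)^n\le2^{-n}.$$
Multiplying (4) by $2^{n+1}$, we get
$$\Big\langle\sum_i(1+\delta_i)^nW_i(\hat y)\Big\rangle_T\le(K-1)^2+2^{n+1}\varepsilon_T .$$
We have $(1+\delta_iW_i)^n\le1+(1+\delta_i)^nW_i$. Apply Jensen's inequality to the average over $i$, $t$ and the data. By (2), this gives
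$$\Big(1+\frac{\mathcal E_T}{K-1}\Big)^n\le K+\frac{2^{n+1}\varepsilon_T}{K-1}.$$
Now let $T\to\infty$.

For (b) and (c), take two distinct, equally likely instances $x_+$ and $x_-$. Let $y\in\{1,K\}$ with $P(y=K\mid x_\pm)=(1\pm\delta)/2$. Pass to a subsequence on which $\mathcal E_T$ tends to its lower limit $\mathcal E$, and on which each average $\frac1T\sum_tP(\hat y^t>i\mid x^t=x_\pm)$ has a limit $q_i^\pm$. By (2),
$$\mathcal E=\frac\delta2\sum_i\big(1-q_i^++q_i^-\big), \tag{7}$$
and every term is nonnegative.

Write $a_i^\pm,b_i^\pm$ for the values of $a_i,b_i$ at $x_\pm$. By (5), the limiting mean of $\tau_i$ at $x_\pm$ is
$$\bar\tau_i^\pm=a_i^\pm(1-q_i^\pm)-b_i^\pm q_i^\pm .$$
Apply (3) with $f=\mathbb I\{x=x_\pm\}$ and $\theta^*=0$. Also use $|\theta_i^{T+1}|\le G\sqrt T$. These give
$$\sum_i\bar\tau_i^\pm=0,\qquad \bar\tau_i^++\bar\tau_i^-=0\ \text{ for every } i. \tag{8}$$

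(b) For an exact rule, $\bar\tau_i^\pm=a_i^\pm-q_i^\pm$. So
$$\sum_i(q_i^+-q_i^-)=\sum_i(a_i^+-a_i^-).$$
The two laws of $(y_1,\dots,y_n)$ have Hellinger affinity $(1-\delta^2)^{n/2}$. Their total variation distance is therefore at most $\sqrt{1-(1-\delta^2)^n}\le\delta\sqrt n$. Take $\delta=1/(2\sqrt n)$. Then each $a_i^+-a_i^-$ is at most $\frac12$, and (7) gives the claim.

(c) Take $\delta=\tanh\frac1{2n}$. The likelihood ratio of the two laws then lies in $[1/e,e]$. So each event has probabilities at $x_+$ and $x_-$ that are within a factor $e$ of each other.

If all $a_i^\pm$ and $b_i^\pm$ vanish, PRIL never updates, and $q_i^+=q_i^-$ for all $i$. Otherwise, (8) gives an $i$ with $a_i^++b_i^+>0$ and $\bar\tau_i^+\ge0\ge\bar\tau_i^-$. For this $i$,
$$q_i^+-q_i^-\le\frac{a_i^+}{a_i^++b_i^+}-\frac{a_i^-}{a_i^-+b_i^-}.$$
The two fractions are both $0$, or both $1$, or have log-odds that differ by at most $2$. The logistic function has slope at most $\frac14$, so their difference is at most $\frac12$. In all cases, (7) gives $\mathcal E\ge\delta/4\ge1/(9n)$. ∎

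The gain is already visible for small $n$. Let $K=2$ and let the features be rich. By Theorem 2, the long-run probability of $\hat y\neq y^*$ at $x$ is
$$\frac12-\frac{\delta_1}{1+\delta_1^2}\quad\text{(range of two labels)},\qquad \frac12-\frac{3\delta_1-\delta_1^3}{4}\quad\text{(majority of three)}.$$
The first is smaller whenever $0<\delta_1<1$.

The quadratic gap also holds for linear PRIL, on a single distribution that does not depend on $n$.

**Theorem 5.** *Consider the threshold model with $\xi\sim N(0,\sigma^2)$ and admissible $f$. Let $f(x)$ have a density that is at most $B_1$ everywhere. Let the density be at least $B_0>0$ within distance $\sigma$ of some threshold $\theta_j^*$. Then*
$$\langle D(\hat y)\rangle\le\frac{\pi(K-1)B_1\sigma^2}{2n^2}\quad\text{for the range rule,}$$
$$\lim_T\langle D(\hat y)\rangle_T\ge\frac{B_0\sigma^2}{6n}\quad\text{for every exact rule.}$$
*If $f$ is bounded, the same orders in $n$ hold for the excess MAE.*

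**Proof:** Let $\Phi$ be the standard normal distribution function. For the range rule, $\alpha_i=\Phi(d_i/\sigma)^n$ and $\beta_i=\Phi(-d_i/\sigma)^n$. By convexity, $\alpha_i+\beta_i\ge2^{1-n}$.

Log-concavity gives $2\Phi(-s)\le e^{-s\sqrt{2/\pi}}$. Put $\nu=n\sqrt{2/\pi}/\sigma$. Since $d_i$ has density at most $2B_1$, (4) gives
$$\langle D(\hat y)\rangle\le\frac12\,\mathbb E\sum_i d_ie^{-\nu d_i}\le\frac{(K-1)B_1}{\nu^2}.$$
This is the first bound.

Now let $\tilde y$ be the output of an exact rule. By Theorem 1, the limit is $\mathbb E D(\tilde y)\ge\mathbb E[d_jW_j(\tilde y)]$. Let $P_{+s}$ and $P_{-s}$ be the laws of the $n$ latent values when $f(x)=\theta_j^*+s$ and $f(x)=\theta_j^*-s$. Their Kullback–Leibler divergence is $2ns^2/\sigma^2$. By Pinsker's inequality,
$$P_{+s}(\tilde y\le j)+P_{-s}(\tilde y>j)\ge1-\frac{\sqrt n\,s}{\sigma}.$$
Therefore
$$\mathbb E D(\tilde y)\ge B_0\int_0^{\sigma/\sqrt n}s\Big(1-\frac{\sqrt n\,s}{\sigma}\Big)ds=\frac{B_0\sigma^2}{6n}.$$
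The claim about the MAE follows from the comparison of $\mathcal E_T$ and $D$ in Section 3.3. ∎

## 4. PRIL with Irrelevant Features

For $K>2$, the balance equations give only certain averages of the predictions. In this section, we find their full conditional law in a high-dimensional regime.

Let $x\in\mathbb R^m$, with $\|x\|\le R$, not be concentrated on a hyperplane. Assume that $a_i,b_i>0$ almost surely for all $i$. PRIL is run on the instance $(x,\zeta)$, where $\zeta\sim N(0,\lambda I_N)$ is independent of $x$ and the labels. Its weight vector is $(w^t,\omega^t)$. We put
$$v^t=(w^t,\theta^t),\qquad s^t=\sqrt\lambda\,\|\omega^t\|,\qquad \hat x_i=(x,-\mathbf e_i),$$
where $\mathbf e_i$ is the $i$th unit vector of $\mathbb R^{K-1}$.

Let $\Psi(s)=\mathbb E\max(0,s+g)$, with $g$ standard normal. Define
$$\ell(u)=\mathbb E\sum_i\big[a_i\Psi(-u\cdot\hat x_i)+b_i\Psi(u\cdot\hat x_i)\big].$$
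This is the expected surrogate loss $L_I^{IMC}$ when standard normal noise is added to the score. The unsmoothed loss is minimized at the origin. The smoothed loss in general is not.

**Theorem 6.** *The function $\ell$ has a unique minimizer $u^*$. There is a constant $C$, depending only on $K$, $R$ and the law of $(x,y_l,y_r)$, such that for $N\ge2$ and $\lambda\le1\le N\lambda$,*
$$\Big\langle\min\big(1,\|v/s-u^*\|^2\big)\Big\rangle\le C\Big(\lambda+\frac1{\sqrt{N\lambda}}\Big).$$
*The minimum is read as $1$ when $s=0$. For every $i$, the same bound holds for*
$$\Big\langle\big(P(\hat y>i\mid x,\text{past})-\Phi(u^*\cdot\hat x_i)\big)^2\Big\rangle .$$

**Proof:** We have $\ell(u)\ge\mathbb E\sum_i\min(a_i,b_i)|u\cdot\hat x_i|$. The right side is a norm of $u$, since $x$ is not concentrated on a hyperplane. For the same reason, the Hessian
$$\mathbb E\sum_i(a_i+b_i)\Phi'(u\cdot\hat x_i)\,\hat x_i\hat x_i^\top$$
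is positive definite. Hence $u^*$ exists and is unique.

Let $\kappa>0$ be a lower bound on the eigenvalues of the Hessian over the unit ball around $u^*$. Integrating along the segment from $u^*$ to $u$ gives
$$(u-u^*)\cdot\nabla\ell(u)\ge\kappa\,r\min(r,1),\qquad r=\|u-u^*\|. \tag{9}$$

Now condition on the past, and let primes denote values after the update. Let $g$ be the component of $\zeta/\sqrt\lambda$ along $\omega$, or along a fixed direction if $\omega=0$. Let $Q$ be the squared norm of the remaining components. Then $g\sim N(0,1)$ and $Q\sim\chi^2_{N-1}$ are independent, and the score is $w\cdot x+sg$. So $\psi=\sum_i\tau_i$ is a function of $(x,y_l,y_r,g)$, and
$$s'^2=(s+\lambda\psi g)^2+\lambda^2\psi^2Q. \tag{10}$$
The rest of the proof has three steps.

*Step 1: $s$ moves slowly.* Let $J=s'-|s+\lambda\psi g|\ge0$. Then $|s'-s-J|\le K\lambda|g|$. The norm bound of Lemma 1 holds in mean square, with $R^2+N\lambda$ in place of $R^2$. So $\mathbb Es^{T+1}=O(\sqrt T)$, and $\langle s'-s\rangle_T\to0$. Thus
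$$\langle J\rangle\le K\lambda,\qquad\langle|s'-s|\rangle\le2K\lambda. \tag{11}$$

*Step 2: $s$ is usually large.* Let $A=\sqrt{N\lambda}\ge1$. Consider the event
$$\{|g|\le1,\ Q\ge N/4,\ \psi\ne0\}.$$
Given $x$ and $g$, the prediction is fixed. It misses the interval with probability at least $a_1$ if $\hat y=1$, and at least $b_1$ otherwise. Also, $P(Q\ge N/4)\ge1/12$ by the Paley–Zygmund inequality. So the event has conditional probability at least
$$p_0=\tfrac1{12}\,P(|g|\le1)\,\mathbb E\min(a_1,b_1)>0 .$$
If it occurs and $s\le A$, then $|s+\lambda\psi g|\le KA$. By (10),
$$J\ge\sqrt{K^2A^2+\lambda A^2/4}-KA\ge\frac{\lambda A}{9K}.$$
Comparing with (11), we get
$$\langle\mathbb I\{s\le A\}\rangle\le\frac{9K^2}{p_0A}. \tag{12}$$

*Step 3: $v$ tracks $su^*$.* Let $V=\sqrt{A^2+\|v-su^*\|^2}$. We first change $v$, using $\sqrt{V^2+h}\le V+h/(2V)$ and $\|v'-v\|\le G$. We then change $s$, using the triangle inequality. This gives
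$$V'-V\le\frac{(v-su^*)\cdot(v'-v)}{V}+\frac{G^2}{2A}+\|u^*\|\,|s'-s|. \tag{13}$$
If $s=0$, the first term on the right is nonpositive by Lemma 1. If $s>0$, put $u=v/s$. Then
$$P(\hat y>i\mid x,\text{past})=\Phi(u\cdot\hat x_i). \tag{14}$$
Since $v'-v=\sum_i\tau_i\hat x_i$ and $\Psi'=\Phi$, we get $\mathbb E[v'-v\mid\text{past}]=-\nabla\ell(u)$. By (9), the first term on the right of (13) has conditional mean at most
$$-\frac{\kappa\,s\,r\min(r,1)}{\sqrt{A^2+s^2r^2}}.$$
This is never positive. It is at most $-\kappa\min(r^2,1)/\sqrt2$ when $s>A$.

We now sum (13) over the trials, using $V\ge0$ and (11). This gives
$$\frac\kappa{\sqrt2}\big\langle\min(r^2,1)\,\mathbb I\{s>A\}\big\rangle\le\frac{G^2}{2A}+2K\lambda\|u^*\|.$$
Together with (12), this proves the first bound. The second follows from (14), since $\Phi$ is Lipschitz and $\hat x_i$ is bounded. ∎

**Corollary 2.** *In Theorem 6, let the labels be exact and follow the ordered probit model $y=h^*(w^*\cdot x+\xi)$, with $\xi\sim N(0,\sigma^2)$. Then $u^*=(w^*,\theta^*)/\sigma$, and $\Phi(u^*\cdot\hat x_i)=P(y>i\mid x)$.*

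**Proof:** At this $u^*$ we have $a_i=\Phi(u^*\cdot\hat x_i)$ and $b_i=\Phi(-u^*\cdot\hat x_i)$. So
$$\nabla\ell(u^*)=\mathbb E\sum_i\big[b_i\Phi(u^*\cdot\hat x_i)-a_i\Phi(-u^*\cdot\hat x_i)\big]\hat x_i=0 .$$
Since $\ell$ is strictly convex, this point is its minimizer. ∎

Thus, as $\lambda\to0$ and $N\lambda\to\infty$, the long-run prediction of PRank becomes a fresh draw from the law of the label. Under every loss, its risk tends to that of a second independent annotator. At the same time, its normalized relevant weights and thresholds approach the true parameters. In this limit, the excess error comes entirely from the irrelevant weights.

## 5. Comparisons With Other Approaches

On noisy data, the known mistake bounds for the Perceptron, PRank and PRIL grow linearly in $T$ (Freund & Schapire, 1999; Gentile, 2003; Manwani, 2018). For two ranks and a universal kernel, the hinge loss bound gives a long-run error of at most $2\,\mathbb E\min(\eta,1-\eta)$, where $\eta=P(y=2\mid x)$. Theorem 1 replaces this by the exact value $2\,\mathbb E\,\eta(1-\eta)$, and gives the exact squared error for every $K$. Having an equality for PRank is what makes the comparisons in Theorems 3–5 possible.

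Herding and gradient equilibrium show that feature averages are matched. They do not state the error formulas or the comparisons above.

The residual error of binary online learning with noisy labels and Gaussian inputs has been computed by methods of statistical physics (Biehl et al., 1995). The noise-driven growth of irrelevant Perceptron weights is studied by Sclocchi et al. (2023). Theorem 6 is a rigorous result for ranking with interval labels, in which the relevant features need not be Gaussian.

Our lower bounds concern PRank and PRIL. They do not apply to other learners, such as regularized batch methods, which can be consistent on exact labels.

## 6. Conclusions

We studied the error that Perceptron ranking keeps making on noisy data. PRank reproduces the error of its training labels. PRIL can have a strictly smaller error on the exact labels, even when it is given a blurred copy of them. With several labels per example, their range is quadratically better than any exact summary, and it has the optimal worst-case order among all interval summaries.

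These results concern the long run. Wide intervals produce fewer updates, and the error terms $\varepsilon_T/\rho$ and $2^n\varepsilon_T$ in our bounds reflect this. We have not determined the best width for a given horizon. The sharp dependence on $K$ in Theorem 4 also remains open.

## References

Angelopoulos, A. N., Jordan, M. I., and Tibshirani, R. J. Gradient equilibrium in online learning: Theory and applications. arXiv:2501.08330, 2025.

Antoniuk, K., Franc, V., and Hlaváč, V. V-shaped interval insensitive loss for ordinal classification. *Machine Learning*, 103, 2016.

Bagnoli, M. and Bergstrom, T. Log-concave probability and its applications. *Economic Theory*, 26, 2005.

Biehl, M., Riegler, P., and Stechert, M. Learning from noisy data: An exactly solvable model. *Physical Review E*, 52, 1995.

Block, H. D. and Levin, S. A. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proceedings of the AMS*, 26, 1970.

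Chen, Y. and Welling, M. Herding as a learning system with edge-of-chaos dynamics. arXiv:1602.03014, 2016.

Chu, W. and Keerthi, S. S. New approaches to support vector ordinal regression. In *ICML*, 2005.

Cover, T. M. Estimation by the nearest neighbor rule. *IEEE Transactions on Information Theory*, 14, 1968.

Cover, T. M. and Hart, P. E. Nearest neighbor pattern classification. *IEEE Transactions on Information Theory*, 13, 1967.

Crammer, K. and Singer, Y. Pranking with ranking. In *NIPS*, 2001.

Freund, Y. and Schapire, R. E. Large margin classification using the Perceptron algorithm. *Machine Learning*, 37, 1999.

Gelfand, A., Chen, Y., van der Maaten, L., and Welling, M. On herding and the Perceptron cycling theorem. In *NIPS*, 2010.

Gentile, C. The robustness of the p-norm algorithms. *Machine Learning*, 53, 2003.

Hellman, M. E. and Cover, T. M. Learning with finite memory. *Annals of Mathematical Statistics*, 41, 1970.

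Manwani, N. PRIL: Perceptron ranking using interval labeled data. arXiv:1802.03873, 2018.

Manwani, N. and Chandra, M. Exact passive-aggressive algorithms for learning to rank using interval labels. arXiv:1808.06107, 2018.

Sclocchi, A., Geiger, M., and Wyart, M. Dissecting the effects of SGD noise in distinct regimes of deep learning. arXiv:2301.13703, 2023.

Shashua, A. and Levin, A. Ranking with large margin principle: Two approaches. In *NIPS*, 2002.

Steinwart, I. On the influence of the kernel on the consistency of support vector machines. *Journal of Machine Learning Research*, 2, 2001.

Welling, M. Herding dynamical weights to learn. In *ICML*, 2009.

Wilson, D. L. Asymptotic properties of nearest neighbor rules using edited data. *IEEE Transactions on Systems, Man, and Cybernetics*, 2, 1972.
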